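# When Do Rare Classes Enter Only Through Their Means? An Exact Condition for Infinitely Imbalanced Random Utility Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In multinomial logistic regression with one very large class, each rare class affects the limiting slopes only through its mean vector. Li, Adams, and Bellotti established this by extending a theorem of Owen. We determine which additive random utility models share the property, assuming that the error vector has a density. The rare sample is fixed and the base class surrounds the rare class means. We also require either a bounded base class that overlaps every rare point, or log-concave marginal survival functions for the errors. In the second case, tail conditions are added if the base class is given as a distribution rather than a sample. In this setting three statements are equivalent: the fitted probabilities depend asymptotically only on the rare class sizes and means; the rescaled slopes converge to Owen's limit; and the errors lie in the domain of attraction of independent Gumbel variables. Multinomial probit has the property for every nonsingular covariance matrix, while nested logit can fail to have it. For other links with an extreme value limit, under the bounded support and overlap conditions, every cluster point of the normalized estimator maximizes an explicit Poisson process likelihood.

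## 1. Introduction

Loan defaults, fraudulent transactions and international conflicts are rare compared with the cases from which they must be distinguished (King and Zeng 2001). One way to study a classifier on such data is to fix the rare observations and let the number $N$ of common observations grow.

Owen (2007) found that the slope of a logistic regression then converges, and that the limit depends on the rare observations only through their mean. Li, Adams, and Bellotti (2022, theor. 2) extended this to multinomial logistic regression with $K$ rare classes. Their theorem motivates splitting a minority class into pseudo-classes, so that the model sees several means instead of one.

It is natural to ask whether the reduction to means comes from the imbalance or from the logit link. The closest earlier work falls into three groups.

1. *Other losses.* Glasserman and Li (2021) obtained almost sure limits for a family of convex binary losses, and found that a large subfamily shares Owen's limit. Goldman and Zhang (2022) studied fluctuations about the logistic limit.
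2. *Other binary links.* Building on the Poisson process limit of Warton and Shepherd (2010), Sei (2014) used extreme value theory to find the limits of binary regression models with general links. He conjectured that the maximum likelihood estimator also converges, and left general multinomial models as an open problem. His computations were inconclusive about convergence for the probit link.
3. *Several linear predictors.* Sei (2019) related the imbalanced limit of a quasi-linear binary model to multivariate extreme value theory.

We consider all additive random utility links whose error vector has a density. These include multinomial logit, multinomial probit, nested logit and Student $t$ links. Under the overlap and tail conditions of Definition 2, we prove two results.

1. Theorem 2 gives a necessary and sufficient condition on the link for the conclusion of Li, Adams, and Bellotti to hold after rescaling. The same condition is necessary for the fitted probabilities to depend only on the class sizes and means in any way. The logit theorem is recovered under its original hypotheses.
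2. Theorem 3 identifies the cluster points of the estimator for a wider class of links with an extreme value limit. It addresses Sei's multinomial problem for random utility models. It also proves his conjecture for a fixed rare sample when the base class is bounded, the overlap conditions hold and the limiting maximizer is unique.

There are two difficulties. The log-likelihood need not be concave, so a local expansion does not control its global maximizer. Also, the converse has to recover the tail of the link from the locations of maximizers, without derivatives of the link and without assuming that any limit model exists.

Section 2 recalls the logistic result. Sections 3 and 4 state the two theorems, Section 5 gives examples, and Section 6 discusses their scope. Proofs are in Appendix A.

## 2. Background

Class $0$ is the base class, with distribution $F$ on $\mathbb R^p$. Rare class $k\in\{1,\dots,K\}$ consists of fixed points $x_{1k},\dots,x_{n_kk}$, where $n_k\ge1$. Its mean is $\bar x_k$, and $n=\sum_kn_k$. The vector of linear predictors is $\eta(x)=(\alpha_k+\beta_k^Tx)_{k=1}^K$.

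A link assigns class probabilities $\pi_0(\eta),\dots,\pi_K(\eta)$ to each $\eta\in\mathbb R^K$. The log-likelihood is

$$
\ell_N=\sum_{k=1}^K\sum_{i=1}^{n_k}\log\pi_k(\eta(x_{ik}))+N\int\log\pi_0(\eta(x))\,dF_N(x).\tag{1}
$$

In the *population version*, $F_N=F$. In the *sample version*, $F_N$ is the empirical distribution of the first $N$ terms of an i.i.d. sequence $X_1,X_2,\dots$ from $F$, and all limit statements hold almost surely. A hat denotes a global maximizer of (1).

**Definition 1.** $F$ *surrounds* $\tilde x$ (Owen 2007) if there are $\kappa,\delta>0$ such that
$$F\{x:(x-\tilde x)^T\psi\ge\kappa\}>\delta$$
for every unit vector $\psi$. The point $\tilde x$ has *positive depth* if this holds with $\kappa=0$ and some $\delta>0$.

Surrounded points and atoms of $F$ have positive depth. Owen's tail condition is

$$
\int e^{\beta^Tx}(1+\|x\|)\,dF(x)<\infty\quad\text{for all }\beta\in\mathbb R^p.\tag{2}
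$$

Write $M(\beta)=\int e^{\beta^Tx}dF(x)\in(0,\infty]$. If $F$ surrounds $\bar x_k$, define

$$
\beta_k^*=\arg\max_\beta\{\beta^T\bar x_k-\log M(\beta)\}.
$$

The objective is upper semicontinuous by Fatou's lemma, is at most $-\kappa\|\beta\|-\log\delta$, and is strictly concave where finite. Hence $\beta_k^*$ exists and is unique. Under (2), it solves $\int xe^{\beta^Tx}dF(x)/M(\beta)=\bar x_k$.

**Theorem 1** (Owen 2007, theor. 8, for $K=1$; Li, Adams, and Bellotti 2022, theor. 2). Take the multinomial logit link and the population version. If $F$ satisfies (2) and surrounds every $\bar x_k$, then for each $k$,

$$
\lim_{N\to\infty}\frac{\int xe^{\hat\beta_k^Tx}dF(x)}{\int e^{\hat\beta_k^Tx}dF(x)}=\bar x_k .
$$

Our proofs do not use Theorem 1.

## 3. Random Utility Links and Class Imbalance

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$ have a density on $\mathbb R^K$. Give the base class utility $0$ and class $k$ utility $\eta_k+\varepsilon_k$. The *random utility link* takes $\pi_k(\eta)$ to be the probability that class $k$ has the largest utility. Ties have probability zero, so each $\pi_k$ is continuous.

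Put $G_k(t)=\Pr(t+\varepsilon_k>0)$. The function $1-\pi_0$ is nondecreasing in each coordinate, and for $k\ge1$,

$$
\pi_k(\eta)\le G_k(\eta_k)\le1-\pi_0(\eta)\le\sum_{j=1}^KG_j(\eta_j).\tag{3}
$$

Products, quotients, logarithms and inequalities of vectors are read coordinatewise. We write $\mathbf 1$ for the vector of ones and $\mathbf e_j$ for the $j$th unit vector.

**Definition 2.** A *configuration* consists of $p$, $F$, the rare sample and a version of (1). It is *admissible* for the link if $F$ surrounds every $\bar x_k$ and at least one of the following holds.

- **(H1)** $F$ has bounded support and every $x_{ik}$ has positive depth.
- **(H2)** Every $G_k$ is log-concave and the sample version is used.
- **(H3)** Every $G_k$ is log-concave, the population version is used, $F$ satisfies (2), and $-\log\pi_0(t\mathbf 1)\le Ce^{Ct}$ for some $C$ and all $t\ge0$.

Condition (H1) places no restriction on the link, and (H2) places no moment condition on $F$. For the logit link, admissibility through (H3) is exactly the hypothesis of Theorem 1.

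**Theorem 2.** For any random utility link, the following are equivalent.

**(i)** There are $a_N\in(0,\infty)^K$ and $b_N\in\mathbb R^K$ such that

$$
N\{1-\pi_0(b_N+a_Nu)\}\to\sum_{k=1}^Ke^{u_k}\quad\text{for every }u\in\mathbb R^K.\tag{4}
$$

**(ii)** There are $a_N\in(0,\infty)^K$, depending only on the link, with the following property. In every admissible configuration, maximizers exist for large $N$, and every choice of them satisfies $\hat\beta_k/a_{Nk}\to\beta_k^*$ for all $k$.

**(iii)** In any two admissible configurations with the same $F_N$, the same sizes $n_k$ and the same means $\bar x_k$, maximizers exist for large $N$. Every choice of fitted predictors $\hat\eta$ and $\hat\eta'$ satisfies
$$\pi_k(\hat\eta(x))/\pi_k(\hat\eta'(x))\to1\quad\text{for all }x\text{ and all }k\ge1.$$

When these statements hold, the $a_N$ of (i) can be used in (ii), and in every admissible configuration

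$$
N\pi_k(\hat\eta(x))\to n_k\,e^{x^T\beta_k^*}/M(\beta_k^*).\tag{5}
$$

For (i) to follow, it is enough that (ii) or (iii) holds in the admissible population configurations with $p=1$, $F$ uniform on $\{0,1\}$ and rare points in $\{0,\tfrac12,1\}$.

Condition (4) says that the normalized coordinatewise maxima of $N$ independent copies of $\varepsilon$ converge to independent standard Gumbel variables. The errors themselves may be strongly correlated.

Statement (iii) prescribes no limit, and it allows the fit for one class to depend on the means of all classes. The theorem shows that this freedom cannot be used. If only sizes and means matter, then the classes decouple and the limit is (5).

## 4. Limits That Retain More Than the Means

### 4.1. The Limiting Model

For $\xi_k\ne0$, let $g_k(t)=(1-\xi_kt)_+^{-1/\xi_k}$, and for $\xi_k=0$, let $g_k(t)=e^t$. Each $g_k:\mathbb R\to[0,\infty]$ is continuous and nondecreasing, with $g_k(0)=1$ and limits $0$ at $-\infty$ and $\infty$ at $+\infty$. The set
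$$U=\{u\in\mathbb R^K:g_k(u_k)<\infty\text{ for all }k\}$$
is open and convex, and it contains $0$.

**Condition T.** There are $a_N\in(0,\infty)^K$, $b_N\in\mathbb R^K$, real $\xi_k$ and functions $\lambda_k$ such that, for each $k\ge1$,

$$
g_{Nk}(t):=NG_k(b_{Nk}+a_{Nk}t)\to g_k(t)\quad\text{for every }t,\tag{6}
$$
$$
\lambda_{Nk}(u):=N\pi_k(b_N+a_Nu)\to\lambda_k(u)\quad\text{locally uniformly on }U.\tag{7}
$$

For $K=1$, (7) follows from (6) by monotonicity, and (6) is the assumption of Sei (2014) with his index $q=1+\xi_1$. For general $K$, the next result gives sufficient conditions.

**Proposition 1.**

(a) Condition (4) implies Condition T with $\xi_k=0$ and $\lambda_k(u)=e^{u_k}$.

(b) Assume (6) and $a_{Nk}/a_{N1}\to c_k\in(0,\infty)$. Let $\omega_k=-1/\xi_k$ if $\xi_k>0$ and $\omega_k=-\infty$ otherwise, and put $Z_N=\max\{(\varepsilon+b_N)/a_N,\omega\}$. Suppose that $N\Pr(Z_N\in\cdot)$ converges vaguely to $\mu$ on $[\omega,\infty]\setminus\{\omega\}$, and that
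$$\mu\{z:c_j(z_j+u_j)=c_k(z_k+u_k)>0\}=0\quad\text{for }j\ne k,\ u\in U.$$
Then Condition T holds with
$$
\lambda_k(u)=\mu\{z:z_k+u_k>0,\ c_k(z_k+u_k)>c_j(z_j+u_j)\text{ for all }j\ne k\}.
$$

The vague convergence in (b) is the usual description of a multivariate domain of attraction, with exponent measure $\mu$ (Resnick 1987, chap. 5). Choice probabilities of this kind are familiar from McFadden (1978) and Resnick and Roy (1990).

### 4.2. Convergence of the Estimator

Following Sei's normalization, write $\alpha_k=b_{Nk}+a_{Nk}A_k$ and $\beta_k=a_{Nk}B_k$. Let $\theta=(A_k,B_k)_{k=1}^K$ and $u_\theta(x)=(A_k+B_k^Tx)_{k=1}^K$. Put $V=\sum_k\lambda_k$ on $U$ and $V=\infty$ elsewhere. Define

$$
I(\theta)=\int V(u_\theta(x))\,dF(x),\qquad
L(\theta)=\sum_{k,i}\log\lambda_k(u_\theta(x_{ik}))-I(\theta),\tag{8}
$$

with $L(\theta)=-\infty$ if $I(\theta)=\infty$. This is the log-likelihood of independent Poisson processes with intensities $\lambda_k(u_\theta(x))\,dF(x)$. Appendix A.2 checks that it is well defined under the hypotheses below.

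**Theorem 3.** Suppose that Condition T holds and the configuration is admissible. If some $\xi_k\ne0$, suppose that (H1) holds. Then (1) has a maximizer for all large $N$, every sequence of normalized maximizers $\hat\theta_N$ is bounded, and each of its cluster points is a global maximizer of $L$. If $L$ has a unique maximizer, $\hat\theta_N$ converges to it.

Neither $\ell_N$ nor $L$ is assumed to be concave or differentiable.

## 5. Examples

### 5.1. Multinomial Logit and Probit

For the logit link, $\pi_0(\eta)=1/(1+\sum_ke^{\eta_k})$. Thus (4) holds with $a_{Nk}=1$ and $b_{Nk}=-\log N$. Each $G_k$ is logistic and hence log-concave, and $-\log\pi_0(t\mathbf 1)=\log(1+Ke^t)$. Theorem 2 gives $\hat\beta_k\to\beta_k^*$, and Theorem 1 follows by continuity of the tilted mean.

**Corollary 1.** Let $\varepsilon\sim N(0,\Sigma)$, where $\Sigma$ is fixed and nonsingular with diagonal entries $\sigma_k^2$. Suppose that $F$ surrounds every $\bar x_k$, and in the population version suppose also (2). Then (5) holds and
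$$
\sqrt{2\log N}\;\hat\beta_k/\sigma_k\to\beta_k^*.
$$

*Proof.* For a normal vector whose correlations are all below one, the coordinatewise maxima of $N$ copies, suitably centered and divided by $\sigma_k/\sqrt{2\log N}$, converge to independent standard Gumbel variables (Sibuya 1960; Resnick 1987, chap. 5). This is (4). Each $G_k$ is a normal distribution function, so it is log-concave. Integrating the density over $[-t-1,-t]^K$ gives $-\log\pi_0(t\mathbf 1)=O(1+t^2)$. Theorem 2 now applies. ∎

The probit slopes therefore tend to zero, but the fitted probabilities are asymptotically equivalent to the logit ones. The correlations in $\Sigma$ do not affect the limit.

### 5.2. Nested Logit

Place $K\ge2$ rare classes in one nest with parameter $\tau\in(0,1)$ (McFadden 1978). With $V(\eta)=(\sum_je^{\eta_j/\tau})^\tau$, the link is

$$
\pi_0(\eta)=\frac1{1+V(\eta)},\qquad
\pi_k(\eta)=\frac{e^{\eta_k/\tau}V(\eta)^{1-1/\tau}}{1+V(\eta)}.
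$$

Each $G_k$ is again logistic. Condition T holds with $a_{Nk}=1$, $b_{Nk}=-\log N$ and $\lambda_k(u)=e^{u_k/\tau}V(u)^{1-1/\tau}$. Theorem 3 applies under the conditions on $F$ in Theorem 1, with

$$
L(\theta)=\frac1\tau\sum_kn_k(A_k+B_k^T\bar x_k)-\frac{1-\tau}\tau\sum_{k,i}\log V(u_\theta(x_{ik}))-I(\theta).
$$

The middle term involves the individual rare points, and it does affect the fit. If (4) held, Proposition 1(a) and the logistic margins would force $a_{Nk}\to1$ and $b_{Nk}+\log N\to0$. At $u=0$, the limit in (4) would then be $K^\tau\ne K$. So statement (iii) of Theorem 2 fails, although the errors have the same margins as in the logit model.

### 5.3. Heavy-Tailed Links

Let $K=1$, and let $\varepsilon$ have a Student $t$ distribution with $1/\xi$ degrees of freedom. Condition T holds with $b_N=G_1^{-1}(1/N)$ and $a_N=\xi|b_N|$ for large $N$. Take $F$ uniform on $\{0,1\}$, and compare two rare samples with the same size and mean. Write $g=g_1$ and $u=u_\theta$.

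For the sample $(0,0,1)$, the maximizer of (8) has $g(u(0))=4$ and $g(u(1))=2$. Hence $\pi_1(\hat\eta(1))/\pi_1(\hat\eta(0))\to1/2$.

For the sample $(\frac13,\frac13,\frac13)$, the first-order conditions give $g'(u(1))/g'(u(0))=1/2$ at every maximizer. Since $g'=g^{1+\xi}$, the same ratio of fitted probabilities tends to $2^{-1/(1+\xi)}$. For the Cauchy link this is $1/\sqrt2$.

### 5.4. Why Admissibility Is Needed

For a general link satisfying (4), it is not enough that $F$ is bounded and surrounds the means. Let $K=1$ and $G_1(t)=\exp(-\sqrt{-t})$ for $t\le0$. Then (4) holds with $b_N=-(\log N)^2$ and $a_N=2\log N$, but $G_1$ is not log-concave.

Take $F$ uniform on $[-1,1]$ and the rare sample $(2,2,-4)$, whose mean is surrounded. Evaluating (1) at $\eta(x)=(\log N)^2(x-2)$ shows that any maximizer satisfies

$$
\sum_i\log\{N\pi_1(\hat\eta(x_{i1}))\}\ge(3-\sqrt6)\log N+N\log(1-1/N)\to\infty .
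$$

Hence (5) fails.

## 6. Discussion

Within the setting of Definition 2, two features of the errors decide whether rare classes are reduced to their means: Gumbel-type tails and asymptotic independence.

This bears on the relabeling proposal of Li, Adams, and Bellotti (2022). Replacing the logit link by a correlated probit link recovers none of the within-class structure in the limit, so their motivation for relabeling applies there too. Nested and heavy-tailed links can retain information beyond the means. We have not shown that this information improves prediction.

Our results keep $n$, $K$, $p$ and the link fixed, so parameters such as $\Sigma$ and $\tau$ are not estimated. We give no convergence rates, and we do not assert that (8) has a unique maximizer when (4) fails. The losses of Glasserman and Li (2021) that are not log-likelihoods lie outside our framework.

## Appendix A. Proofs

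We first record three properties of random utility links. We then prove Theorem 3, Proposition 1 and Theorem 2, in that order.

### A.1. Properties of the Link

Part (a) of the next lemma is known (Norets and Takahashi 2013), and part (b) is a form of the inverse monotonicity studied by Berry, Gandhi, and Haile (2013). We include the short proofs.

**Lemma 1.**

(a) If $y>0$ and $\sum_ky_k<1$, there is an $\eta$ with $\pi_k(\eta)=y_k$ for all $k\ge1$.

(b) If $\pi_k(\eta)<\pi_k(\eta')$ for all $k\ge1$, then $\eta<\eta'$.

(c) If $1-\pi_0(\eta)<\pi_k(\eta')$ for some $k\ge1$, then $\eta_k<\eta_k'$.

*Proof.* (a) Let $\Gamma(\eta)=\max(0,\eta_1,\dots,\eta_K)$ and
$$\Psi(\eta)=E\{\Gamma(\eta+\varepsilon)-\Gamma(\varepsilon)\}-y^T\eta.$$
The integrand is bounded by $\|\eta\|_\infty$, so $\Psi$ is finite and convex. Dominated convergence gives $\partial_k\Psi=\pi_k-y_k$. It also gives $\Psi(t\eta)/t\to\Gamma(\eta)-y^T\eta>0$ as $t\to\infty$, for each $\eta\ne0$. The closed convex set $\{\Psi\le0\}$ therefore contains $0$ but no ray from $0$, so it is compact. A minimizer of $\Psi$ has the required property.

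(b) Let $J=\{k:\eta_k\ge\eta'_k\}$. If the winning class under $\eta'$ belongs to $J$, so does the winning class under $\eta$. Hence $\sum_{k\in J}\pi_k(\eta)\ge\sum_{k\in J}\pi_k(\eta')$, and $J$ must be empty.

(c) By (3), $G_k(\eta_k)<G_k(\eta'_k)$. ∎

### A.2. Proof of Theorem 3

We follow the standard scheme of variational convergence (Rockafellar and Wets 1998, chap. 7). The use of half-space masses to bound the parameters comes from Owen (2007). An overlap condition at every rare point appears in Glasserman and Li (2021).

Define
$$W_N(u)=-N\log\pi_0(b_N+a_Nu),\qquad I_N(\theta)=\int W_N(u_\theta(x))\,dF_N(x),$$
$$L_N(\theta)=\ell_N+n\log N=\sum_{k,i}\log\lambda_{Nk}(u_\theta(x_{ik}))-I_N(\theta).$$
When $\theta$ is fixed, we write $u(x)$ for $u_\theta(x)$. From (3),

$$
\lambda_{Nk}(u)\le g_{Nk}(u_k)\le W_N(u),\qquad
\max_kg_k(u_k)\le V(u)\le\sum_kg_k(u_k).\tag{9}
$$

Since $-\log(1-s)\le2s$ on $[0,\frac12]$, we also have

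$$
W_N(u)\le2\sum_kg_{Nk}(u_k)\quad\text{whenever}\quad\sum_kg_{Nk}(u_k)\le N/2.\tag{10}
$$

Moreover,

$$
u_N\to u\quad\text{implies}\quad W_N(u_N)\to V(u)\text{ in }[0,\infty].\tag{11}
$$

For $u\in U$, this follows from (7). For $u\notin U$, it follows from (9), because monotonicity of $g_{Nk}$ and continuity of $g_k$ give $g_{Nk}(u_{Nk})\to g_k(u_k)$.

If $I(\theta)<\infty$, then every $u(x_{ik})$ lies in $U$, so (8) is well defined. This is trivial when all $\xi_j=0$. Under (H1), it follows from $I(\theta)\ge\delta g_j(u_j(x_{ik}))$ for every $j$.

In the sample version, $F_N\to F$ almost surely, both weakly and uniformly over half-spaces (the latter by the Vapnik–Chervonenkis theorem). In either version we may therefore fix $\kappa,\delta>0$ such that the relevant inequalities of Definition 1 hold for $F_N$ for all large $N$.

**Lemma 2.** For each $c>0$ there is an $R$ such that, for all large $N$, $L_N(\theta)\ge-c$ implies $\|\theta\|\le R$ and $I_N(\theta)\le R$.

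*Proof.* Put $t_{ik}=u_k(x_{ik})$ under (H1), and $t_{ik}=u_k(\bar x_k)$ otherwise. In both cases, the average of $t_{ik}$ over $i$ is $u_k(\bar x_k)$. By (9), together with Jensen's inequality for $\log g_{Nk}$ in the second case,

$$
-c\le L_N(\theta)\le\sum_{k,i}\log g_{Nk}(t_{ik})-I_N(\theta).\tag{12}
$$

Restricting the integral $I_N$ to half-spaces with normal $B_k$ gives

$$
I_N(\theta)\ge\delta g_{Nk}(t_{ik}),\qquad
I_N(\theta)\ge\delta g_{Nk}\big(u_k(\bar x_k)+\kappa\|B_k\|\big).\tag{13}
$$

Both inequalities also hold when $B_k=0$.

Thus $-c\le n\log(I_N/\delta)-I_N$, so $I_N\le C_1$ for a constant $C_1$ depending only on $c,n,\delta$. The $n$ numbers $g_{Nk}(t_{ik})$ are then at most $C_1/\delta$, and by (12) their product is at least $e^{-c}$. Each is therefore at least some constant $c_1>0$.

Choose real $t_-$ and $t_+$ with $g_k(t_-)<c_1$ and $g_k(t_+)>C_1/\delta$ for all $k$. For large $N$, (6) and monotonicity give $t_{ik}>t_-$. Averaging over $i$ and using (13),
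$$
t_-<u_k(\bar x_k)\le u_k(\bar x_k)+\kappa\|B_k\|<t_+ .
$$
This bounds $B_k$, and hence $A_k$. ∎

**Lemma 3.** For each fixed $\theta$ with $L(\theta)>-\infty$, we have $\liminf_N\sup L_N\ge L(\theta)$.

*Proof.* Fix $\rho\in(0,1)$. We first show that $I_N(\rho\theta)\to I(\rho\theta)$.

*Case (H1).* If $\xi_k>0$, then $I(\theta)<\infty$ forces $u_k\le1/\xi_k$ on the support of $F$. So $\rho u$ maps this support to a compact subset of $U$, on which $W_N\to V$ uniformly and $V$ is continuous. The measures $F_N$ are carried by the support of $F$ and converge weakly, so the claim follows.

*A bound for the other cases.* If (H1) does not hold, then all $\xi_k=0$, and $h=\log g_{Nk}$ is concave. We have $h(0)\to0$ and $h(0)-h(-1)\to1$. For large $N$ and all $t\ge0$,
$$h(t)\le h(0)+t\{h(0)-h(-1)\}\le\log2+t/\rho.$$
For $t<0$, monotonicity gives $h(t)\le\log2$. Hence

$$
\sum_kg_{Nk}(\rho u_k(x))\le D(x):=2\sum_k(1+e^{u_k(x)}).
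$$

The function $D$ is continuous, and it is $F$-integrable by (9). By (10), $W_N(\rho u(x))\le2D(x)$ whenever $D(x)\le N/2$.

*Case (H2).* Integrability gives $\max_{i\le N}D(X_i)=o(N)$ and $\int D\,dF_N\to\int D\,dF$ almost surely. Fix a sample path on which these limits and the weak convergence hold. By Skorokhod's theorem there are $Y_N\sim F_N$ and $Y\sim F$ with $Y_N\to Y$ almost surely. For large $N$ we have $W_N(\rho u(Y_N))\le2D(Y_N)$, and $D(Y_N)\to D(Y)$ both almost surely and in expectation. The claim follows from (11) and the generalized dominated convergence theorem.

*Case (H3).* Choose $s_0<s_1$ with $0<G_k(s_0)<G_k(s_1)$, and let $\sigma>0$ be the slope of the chord of $\log G_k$ over $[s_0,s_1]$. Since $G_k(b_{Nk})\to0$, we have $b_{Nk}<s_0$ for large $N$. Concavity then gives $\sigma a_{Nk}\le h(0)-h(-1)$. So $a_N$ is bounded and $b_N$ is bounded above.

Every coordinate of $b_N+a_N\rho u(x)$ is thus at most $C_2(1+\|x\|)$. Where $D(x)>N/2$, (H3) gives
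$$W_N(\rho u(x))\le2D(x)\,Ce^{CC_2(1+\|x\|)}.$$
Therefore $W_N(\rho u(x))\le C_3e^{C_3\|x\|}$ for all $x$ and all large $N$. This bound is integrable by (2), and dominated convergence proves the claim.

*Conclusion.* In every case $\rho u(x_{ik})\in U$, so (7) gives $L_N(\rho\theta)\to L(\rho\theta)$. By (9),
$$V(\rho u)\le\sum_k\max\{1,g_k(u_k)\}\le K+KV(u).$$
Dominated convergence and continuity of the $\lambda_k$ on $U$ now give $L(\rho\theta)\to L(\theta)$ as $\rho\uparrow1$. ∎

*Proof of Theorem 3.* By Fatou's lemma, $L_N$ is upper semicontinuous. By Lemma 1(a), for $N>K$ we can take zero slopes and intercepts with $\pi_k=1/N$ for all $k\ge1$. At that point, $L_N=N\log(1-K/N)\to-K$. By Lemma 2, the sets $\{L_N\ge-K-1\}$ are nonempty, compact and uniformly bounded for large $N$. So maximizers exist and are bounded.

Suppose that $\hat\theta_N\to\theta$ along a subsequence. Skorokhod's theorem, (11) and Fatou's lemma give
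$$I(\theta)\le\liminf I_N(\hat\theta_N)\le R.$$
Hence $u_\theta(x_{ik})\in U$, and (7) gives $L(\theta)\ge\limsup L_N(\hat\theta_N)\ge-K$ along the subsequence.

Finally, apply Lemma 3 to each term of a deterministic sequence along which $L$ tends to its supremum. This involves only countably many null sets, and it yields $L(\theta)\ge\sup L$. ∎

### A.3. Proof of Proposition 1

(a) By (4), $\pi_0(b_N+a_Nu)^N\to\prod_k\exp(-e^{u_k})$. This is weak convergence of the normalized coordinatewise maxima of $N$ copies of $\varepsilon$. The margins therefore converge, which means that $g_{Nk}(t)\to e^t$. By (3),

$$
0\le g_{Nk}(u_k)-\lambda_{Nk}(u)\le\sum_jg_{Nj}(u_j)-N\{1-\pi_0(b_N+a_Nu)\}.
$$

Each term on the right is monotone in $u$ and has a continuous limit, so it converges locally uniformly. The limits cancel, and (7) follows.

(b) Let $u_N\to u\in U$. Since $\omega+u<0$, truncation at $\omega$ does not change the winning class for large $N$. So $\lambda_{Nk}(u_N)=N\Pr(Z_N\in E_N)$, where $E_N$ is the set $E$ that defines $\lambda_k(u)$, with $u$ replaced by $u_N$ and $c_j$ by $a_{Nj}/a_{N1}$.

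By (6), $\mu\{z_j>-t\}=g_j(t)$ whenever $g_j(t)<\infty$. Thus $\mu$ gives no mass to $\{z_j=s\}$ for $s\in(\omega_j,\infty]$. Choose $t>u_k$ with $g_k(t)<\infty$. The sets $E_N$ eventually lie in the compact $\mu$-continuity set $\{z_k\ge-t\}$, on which the measures converge weakly.

By the assumption on ties, for $\mu$-almost every $z$, $z_N\to z$ implies $1_{E_N}(z_N)\to1_E(z)$. The extended continuous mapping theorem gives $\lambda_{Nk}(u_N)\to\mu(E)$. Since the sequence $u_N$ was arbitrary, (7) holds. ∎

### A.4. Proof of Theorem 2

**(i) implies (ii), (iii) and (5).** By Proposition 1(a), Theorem 3 applies with

$$
L(\theta)=\sum_k\{n_k(A_k+B_k^T\bar x_k)-e^{A_k}M(B_k)\}.
$$

Maximizing first over $A_k$ shows that the unique maximizer has $B_k=\beta_k^*$ and $e^{A_k}=n_k/M(\beta_k^*)$. This gives (ii). The locally uniform convergence in (7) then gives (5), which implies (iii).

Both converse implications end with the following lemma. It is a multivariate analogue of the quantile description of the Gumbel domain (de Haan and Ferreira 2006, chap. 1). Write
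$$\Lambda_N(\eta)=(\log\{N\pi_k(\eta)\})_{k=1}^K.$$

**Lemma 4.** Let $a_N>0$ and $b_N$ be given. Suppose that for each $z$ in a dense subset of $\mathbb R^K$ there is a sequence $\eta_N$ with $\Lambda_N(\eta_N)\to z$ and $(\eta_N-b_N)/a_N\to z$. Then (4) holds.

*Proof.* Given $u$, choose $z^-<u<z^+$ in the dense set, with sequences $\eta_N^\pm$. For large $N$, $\eta_N^-<b_N+a_Nu<\eta_N^+$. The function $1-\pi_0$ is monotone, and $N\{1-\pi_0(\eta_N^\pm)\}\to\sum_ke^{z_k^\pm}$. Let $z^\pm\to u$. ∎

**Test configurations.** Let $p=1$, let $F$ be uniform on $\{0,1\}$, and use the population version. Parameterize the model by $\zeta=(\eta^0,\eta^1)=(\eta(0),\eta(1))$, and write $\bar\eta=(\eta^0+\eta^1)/2$.

Take rational vectors $y=(y^0,y^1)\in(0,\infty)^{2K}$ and $w\in[0,\infty)^K$ with $w<y^0$ and $w<y^1$. Let $m$ be a common denominator of their entries. Give class $k$

- $m(y_k^0-w_k)$ points at $0$,
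- $2mw_k$ points at $\frac12$, and
- $m(y_k^1-w_k)$ points at $1$.

This configuration is admissible through (H1). The class size $m(y_k^0+y_k^1)$ and the class mean $y_k^1/(y_k^0+y_k^1)$ do not depend on $w$.

Use the base class size $2mN$. The log-likelihood is $-\infty$ unless all class probabilities at $\eta^0$ and $\eta^1$ are positive. When they are,

$$
\ell_{2mN}/m=P_N(\zeta;y)+w^T\phi(\zeta),\tag{14}
$$

where $0\cdot(-\infty)=0$ and

$$
P_N(\zeta;y)=\sum_{x=0}^1\Big\{\sum_{k=1}^Ky_k^x\log\pi_k(\eta^x)+N\log\pi_0(\eta^x)\Big\},
$$
$$
\phi_k(\zeta)=2\log\pi_k(\bar\eta)-\log\pi_k(\eta^0)-\log\pi_k(\eta^1).
$$

When $w=0$, (14) is a sum of two separate multinomial log-likelihoods. By Lemma 1(a), its maximizers exist and are exactly the solutions of

$$
\pi_k(\eta^x)=\frac{y_k^x}{N+\sum_jy_j^x},\qquad k\ge1,\ x\in\{0,1\}.\tag{15}
$$

**(ii) implies (i).** For each rational $v\in(0,\infty)^K$, choose $Q_N(v)$ with $\pi_k(Q_N(v))=v_k/(N+\sum_jv_j)$ for all $k\ge1$. Take $y=(\mathbf 1,v)$ and $w=0$, so that $\beta_k^*=\log v_k$. By (15) and (ii),

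$$
\{Q_N(v)-Q_N(\mathbf 1)\}/a_{2mN}\to\log v
$$

for every common denominator $m$ of $v$. For $v=2\cdot\mathbf 1$, every positive integer $m$ is allowed, so $a_{2mN}/a_{2N}\to\mathbf 1$ for every $m$. Lemma 4 now applies with scale $a_{2N}$ and center $Q_N(\mathbf 1)$.

**(iii) implies (i).** As in the classical maximum likelihood characterizations that begin with Gauss (see Duerinckx, Ley, and Swan 2014), we use special samples to reach Cauchy's functional equation. Here the hypothesis is only asymptotic, and we work with likelihood comparisons in place of score equations.

Say that a sequence $\zeta_N$ has *type* $z=(z^0,z^1)\in\mathbb R^{2K}$ if $\Lambda_N(\eta_N^x)\to z^x$ for $x=0,1$. For large $N$, let $\zeta_N(y,w)$ maximize (14). The maximum is finite, so $w^T\phi(\zeta_N(y,w))$ is finite. Apply (iii) to the configurations $(y,w)$ and $(y,0)$ with the same $m$. Together with (15), this shows that $\zeta_N(y,w)$ has type $\log y$.

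*Step 1: a comparison between types.* Fix the cube $\mathcal C=(-R,R)^{2K}$ and a rational $w$ with $0\le w_k\le e^{-R}$. We claim that if $\zeta_N$ has type $z\in\mathcal C$, and $y$ is rational with $\log y\in\mathcal C$, then

$$
\limsup_N\{w^T\phi(\zeta_N)-w^T\phi(\zeta_N(y,w))\}\le0.\tag{16}
$$

By optimality, the difference in (16) is at most $P_N(\zeta_N(y,w);y)-P_N(\zeta_N;y)$. This converges to

$$
\sum_{x,k}\{e^{z_k^x}-y_k^x-y_k^x(z_k^x-\log y_k^x)\}\le\tfrac12e^R\|z-\log y\|^2 .
$$

For an integer $r$, choose rational vectors $y^{(1)},\dots,y^{(r)}=y$ such that the points $z,\log y^{(1)},\dots,\log y^{(r)}$ lie in $\mathcal C$ and consecutive ones are $O(1/r)$ apart. Apply the preceding bound to each consecutive pair among
$$\zeta_N,\ \zeta_N(y^{(1)},w),\ \dots,\ \zeta_N(y^{(r)},w).$$
Summing shows that the left side of (16) is at most $O(1/r)$. Letting $r\to\infty$ proves (16).

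*Step 2: every sequence with a type satisfies $\limsup_N\phi_k(\zeta_N)\le0$ for all $k$.* Fix $k$ and a rational $\gamma>0$. Let $v_k=1$ and $v_j=\gamma$ for $j\ne k$, and put $y=(v,v)$. Choose $\mathcal C$ to contain both $\log y$ and the type of $\zeta_N$. Take $w=s\mathbf e_k$ with rational $s\in(0,e^{-R}]$.

By Lemma 1(a), choose $\eta_N^+$ with $N\pi_j(\eta_N^+)=(1+\gamma)v_j$ for all $j\ge1$. By Lemma 1(b), both components of $\zeta_N(y,w)$ are eventually below $\eta_N^+$. Their midpoint $\bar\eta_N$ is then below $\eta_N^+$ as well, so

$$
N\pi_k(\bar\eta_N)\le N\{1-\pi_0(\eta_N^+)\}\le(1+\gamma)(1+K\gamma).
$$

At each of the two components, $N\pi_k\to1$. Thus (16) gives
$$\limsup_N\phi_k(\zeta_N)\le2\log\{(1+\gamma)(1+K\gamma)\}.$$
Let $\gamma\downarrow0$.

*Step 3: midpoints are asymptotically preserved.* Fix a rational $y>0$. Choose $\mathcal C$ containing $\log y$, and take $w=s\mathbf 1$ with rational $s\in(0,e^{-R}]$. Apply (16) to a sequence $(\eta_N,\eta_N)$ with $\Lambda_N(\eta_N)=0$, for which $\phi=0$. This gives
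$$\liminf_N\sum_k\phi_k(\zeta_N(y,w))\ge0.$$
By Step 2, each $\phi_k(\zeta_N(y,w))$ tends to zero. We have therefore found sequences with

$$
\Lambda_N(\eta_N^0)\to\log y^0,\qquad
\Lambda_N(\eta_N^1)\to\log y^1,\qquad
\Lambda_N(\bar\eta_N)\to\tfrac12(\log y^0+\log y^1).\tag{17}
$$

For $z\in\mathbb R^K$ and large $N$, choose $q_N(z)$ with $\Lambda_N(q_N(z))=z$. By Lemma 1(b), $z<z'$ implies $q_N(z)<q_N(z')$. Furthermore, for fixed $z,z',z''\in\mathbb R^K$,

$$
z+z'<2z''\quad\text{implies}\quad q_N(z)+q_N(z')<2q_N(z'')\text{ for large }N.\tag{18}
$$

To see this, choose a rational $y$ with $\log y^0>z$, $\log y^1>z'$ and $\log y^0+\log y^1<2z''$. By (17) and Lemma 1(b), eventually $q_N(z)<\eta_N^0$, $q_N(z')<\eta_N^1$ and $\bar\eta_N<q_N(z'')$. The same argument proves (18) with both inequalities reversed.

*Step 4: every limit of the normalized inverse is linear.* Put $b_N=q_N(0)$ and $a_N=q_N(\mathbf 1)-q_N(0)>0$. Fix $k$, and let $f_N(z)$ be the $k$th coordinate of $\{q_N(z)-b_N\}/a_N$.

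Every subsequence has a further subsequence along which $f_N\to f$ pointwise on $\mathbb Q^K$, with values in $[-\infty,\infty]$. We have $f(0)=0$, $f(\mathbf 1)=1$, and $f(z)\le f(z')$ whenever $z<z'$.

For rational $t>0$, (18) and its reverse give, for large $N$,
$$f_N(\tfrac32t\mathbf 1)<2f_N(t\mathbf 1),\qquad f_N(-t\mathbf 1)>-f_N((t+1)\mathbf 1).$$
The first inequality yields $f((3/2)^r\mathbf 1)\le2^r$ for all integers $r\ge0$. With the second inequality and monotonicity, this shows that $f$ is finite everywhere.

Let $f^\pm(z)$ be the limit of $f(z\pm\gamma\mathbf 1)$ as $\gamma\downarrow0$ through the rationals, so that $f^-\le f\le f^+$. By (18),
$$f(z+\gamma\mathbf 1)+f(z-3\gamma\mathbf 1)\le2f(z-\tfrac12\gamma\mathbf 1).$$
Letting $\gamma\downarrow0$ gives $f^+\le f^-$, so $f^-=f=f^+$.

Now apply (18) and its reverse with $z''=(z+z')/2\pm\gamma\mathbf 1$, and let $\gamma\downarrow0$. We obtain
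$$f(z)+f(z')=2f\big((z+z')/2\big).$$
Since $f(0)=0$, the function $f$ is additive on $\mathbb Q^K$. Hence $f(z)=d^Tz$ for some $d$ with $\sum_jd_j=1$.

*Step 5: the linear limit is the $k$th coordinate.* Let $j\ne k$ and $t\in\mathbb Q$. Then

$$
N\{1-\pi_0(q_N(-K\mathbf 1))\}=Ke^{-K}<1=N\pi_k(q_N(t\mathbf e_j)).
$$

By Lemma 1(c), $td_j=f(t\mathbf e_j)\ge f(-K\mathbf 1)=-K$. This holds for every rational $t$, so $d_j=0$ and $f(z)=z_k$.

The limit does not depend on the subsequence, and $k$ was arbitrary. Hence $\{q_N(z)-b_N\}/a_N\to z$ for every $z\in\mathbb Q^K$, and Lemma 4 gives (i).

Both converse arguments used only the test configurations, which proves the last assertion of the theorem. ∎
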